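# Likelihood inference for nonstationary time series of counts without contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a count series that follows a Poisson autoregression of infinite order after some time, and whose earlier behavior is unspecified. Kengne and Ngongo showed that the maximum likelihood estimator is strongly consistent and asymptotically normal when the conditional mean is a contraction. We obtain the same conclusions without contraction, provided that the empirical second moment does not diverge. For linear models we also treat the critical and explosive regimes, where it does diverge. There the dynamic parameters are still asymptotically normal at rate $\sqrt n$, with an explicit singular covariance matrix that the usual formula estimates consistently. The intercept is consistently estimated in the critical regime and cannot be in the explosive one. The results cover Poisson INGARCH($p,q$) models of every order with no stationarity restriction.

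*Keywords:* Poisson autoregression, INGARCH, maximum likelihood, unit root, explosive process.

## 1 Introduction

Let $Y=(Y_t)_{t\in\mathbb Z}$ be a time series of counts and $\mathcal F_t=\sigma(Y_s,\ s\le t)$. Suppose that after a time $k^*$, which we take to be $0$,

$$Y_t\mid\mathcal F_{t-1}\sim\mathrm{Poisson}(\lambda_t),\qquad \lambda_t=f_{\theta^*}(Y_{t-1},Y_{t-2},\dots),\qquad t\ge1. \tag{1}$$

The values $(Y_t)_{t\le0}$ are neither observed nor modeled. This is the situation of a series just after a change-point.

Kengne and Ngongo [13, Theorems 3.1 and 3.2] proved that the maximum likelihood estimator (MLE) of $\theta^*$ is strongly consistent and asymptotically normal, extending the stationary theory of Doukhan and Kengne [4]. They assume that the past has bounded moments of all orders, and that $f_\theta$ and its first two derivatives have Lipschitz coefficients $\alpha_k^{(i)}=O(k^{-\gamma})$ with $\gamma>3/2$. They also assume the contraction condition

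$$\sum_{k\ge1}\alpha_k^{(0)}<1. \tag{2}$$

Under (2) the series can be coupled with a stationary one, so its nonstationarity is transient. A change to a regime with a unit root, with exponential growth, or merely with a strong response to small counts is excluded. We remove (2) and keep the same estimator.

Our first contribution concerns general nonlinear models. Theorems 3.1 and 3.2 replace (2) by the requirement that $n^{-1}\sum_{t\le n}Y_t^2$ does not tend to infinity almost surely. They also weaken the moment and decay conditions, and they contain the two theorems of [13]. Conditions weaker than contraction are known for recursions of finite order; see Wang *et al.* [19], Doukhan and Neumann [5], and Lu and Zhu [17]. For infinite order we use the equivalence of the laws generated by different pasts. This idea comes from the work on $g$-measures of Johansson and Öberg [11] and Johansson *et al.* [12].

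Our second and main contribution is the limit theory of the MLE in linear models that have no stationary regime (Theorems 4.1–4.3). The closest earlier result is that of Wei and Winnicki [20]. They treated weighted least squares for the first-order Galton–Watson process with immigration in all three regimes, and Lu [15] completed their critical theory for the intercept. Barreto-Souza and Chan [2] studied the nearly unstable INARCH(1) model. Least squares estimators for the unit-root INAR(2) model were analyzed by Barczy *et al.* [1] and by Lu and Ispány [16]. Michel [18] found the scaling limit of the unit-root INGARCH(1,1) process. To our knowledge, no limit theory for the MLE was available for critical or explosive linear INGARCH models with feedback, or for linear models of infinite order.

For GARCH(1,1), asymptotic normality without stationarity is due to Jensen and Rahbek [10] and Francq and Zakoïan [7]. Counts behave differently, because the noise has size $\sqrt{\lambda_t}$ and several rates of convergence coexist. If the series grows like $\rho^t$, these rates are determined by the characteristic zeros in the disc of radius $\rho^{-1/2}$. The same disc governs the fluctuations of branching processes (Janson [9]). To handle these zeros we adapt arguments for unstable autoregressions from Lai and Wei [14] and Chan and Wei [3].

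Section 2 gives the assumptions and examples. Section 3 treats nonlinear models, and Section 4 the critical and explosive regimes. Section 5 contains concluding remarks, and Section 6 the proofs.

## 2 Assumptions and examples

### 2.1 Assumptions

We use the following notation:

1. $\|\cdot\|$ is the Euclidean or operator norm, $\|g\|_\Theta=\sup_{\theta\in\Theta}\|g(\theta)\|$, and $\|\cdot\|_r$ is the $L^r$ norm;
2. $\partial^i$ is the $i$-th derivative with respect to the parameter, and $'$ denotes transposition;
3. $\mathcal Y_0$ is the set of finitely supported sequences of non-negative integers.

Throughout, $\Theta\subset\mathbb R^d$ is compact, $\theta^*$ is an interior point, and $\theta\mapsto f_\theta(y)$ is twice continuously differentiable.

**Assumption L$_i(\Theta)$** ($i=0,1,2$). $\|\partial^if_\theta(0)\|_\Theta<\infty$, and there is a summable non-negative sequence $(\alpha_k^{(i)})$ such that
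$$\|\partial^if_\theta(y)-\partial^if_\theta(\bar y)\|_\Theta\le\sum_{k\ge1}\alpha^{(i)}_k|y_k-\bar y_k|.$$
These functions need only be defined on sequences with $\sum_k\alpha_k^{(i)}y_k<\infty$. The sum $\sum_k\alpha_k^{(0)}$ may be arbitrarily large.

**Assumption M.** $\sup_{t\le0}\mathbb EY_t^2<\infty$ and $\sum_{t\ge1}r_t^2<\infty$, where $r_t=\sum_{k\ge t}\alpha_k^{(0)}$.

**Assumption D$(\Theta)$.** There is $\underline c>0$ with $f_\theta(y)\ge\underline c$ for all $\theta$ and $y$.

**Assumption Id$(\Theta)$.** If $f_\theta=f_{\theta^*}$ on $\mathcal Y_0$, then $\theta=\theta^*$.

**Assumption Var$(\Theta)$.** If $v'\partial f_{\theta^*}=0$ on $\mathcal Y_0$, then $v=0$.

The next condition is used in Section 3 but not in Section 4.

**Assumption S.** $\mathbb P\big(\liminf_n n^{-1}\sum_{t=1}^nY_t^2<\infty\big)>0$.

**Proposition 2.1.** *Assume* L$_0(\Theta)$, M *and* D$(\Theta)$.

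*(i) Assumption* S *holds if there are non-negative constants $b_k$ such that*
$$f_{\theta^*}(y)\le b_0+\sum_{k\ge1}b_ky_k\quad\text{and}\quad\sum_{k\ge1}b_k<1. \tag{3}$$

*(ii) Assumption* S *holds if and only if the recursion (1), taken for all $t\in\mathbb Z$, has a stationary solution $\tilde Y$ with $\mathbb E\tilde Y_0^2<\infty$. Such a solution is ergodic and unique in law.*

All these assumptions follow from those of [13]. Indeed, (2) implies (3), and $\gamma>3/2$ implies $\sum r_t^2<\infty$. By Lipschitz continuity, the versions of Id and Var in [13] imply ours.

### 2.2 Examples

#### 2.2.1 Linear Poisson autoregression

Let
$$f_\theta(y)=\omega+\sum_{k\ge1}\phi_k(\vartheta)y_k,\qquad\theta=(\omega,\vartheta)\in\Theta=[\underline\omega,\overline\omega]\times\mathcal V, \tag{4}$$
where $\underline\omega>0$, $\mathcal V\subset\mathbb R^{d-1}$ is compact and $\phi_k\ge0$. Put
$$\phi_\vartheta(z)=\sum_{k\ge1}\phi_k(\vartheta)z^k,\qquad\phi^*=\phi_{\vartheta^*},\qquad\dot\phi_v=v'\partial\phi_{\vartheta^*},\qquad\bar\phi_k=\|\phi_k\|_{\mathcal V}+\|\partial\phi_k\|_{\mathcal V}.$$
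Then L$_0$ and L$_1$ together say that $\sum\bar\phi_k<\infty$. Assumption Id says that $\phi_\vartheta\ne\phi^*$ for $\vartheta\ne\vartheta^*$, and Var says that $\dot\phi_v\ne0$ for $v\ne0$. Assumption S holds exactly when $\phi^*(1)<1$. This follows from Proposition 2.1 and the identity $\mathbb E\tilde Y_0=\omega^*+\phi^*(1)\mathbb E\tilde Y_0$.

The INGARCH($p,q$) recursion $\lambda_t=\alpha_0+\sum_{k=1}^p\alpha_k\lambda_{t-k}+\sum_{k=1}^q\beta_kY_{t-k}$ corresponds to $\vartheta=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ and
$$\phi_\vartheta(z)=\frac{\beta(z)}{1-\alpha(z)},\qquad\omega=\frac{\alpha_0}{1-\alpha(1)},\qquad\alpha(z)=\sum_{k=1}^p\alpha_kz^k,\quad\beta(z)=\sum_{k=1}^q\beta_kz^k. \tag{5}$$
Here $\mathcal V$ is any compact subset of $[0,\infty)^{p+q}$ on which the invertibility condition $\alpha(1)<1$ holds. We do not restrict $\alpha(1)+\beta(1)$.

#### 2.2.2 Threshold Poisson autoregression

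Let $f_\theta(y)=\phi_0(\theta)+\sum_k\{\phi_k^+(\theta)\max(y_k-\ell,0)+\phi_k^-(\theta)\min(y_k,\ell)\}$, with non-negative summable coefficients. Condition (2) reads $\sum_k\max(\|\phi_k^+\|_\Theta,\|\phi_k^-\|_\Theta)<1$. Condition (3) only needs $\sum_k\phi_k^+(\theta^*)<1$, so the response below the threshold may be arbitrarily strong.

## 3 Likelihood inference

We observe $Y_1,\dots,Y_n$. Set $\hat f_\theta^t=f_\theta(Y_{t-1},\dots,Y_1,0,0,\dots)$. As in [13], $\hat\theta_n$ is a measurable maximizer over $\Theta$ of $\hat L_n$, and the information is estimated by $\hat\Sigma_n$, where
$$\hat L_n(\theta)=\sum_{t=1}^n\big(Y_t\log\hat f^t_\theta-\hat f^t_\theta\big),\qquad\hat\Sigma_n=\frac1n\sum_{t=1}^n\frac{\partial\hat f^t_\theta\,(\partial\hat f^t_\theta)'}{\hat f_\theta^t}\bigg|_{\theta=\hat\theta_n}. \tag{6}$$

**Theorem 3.1.** *Under* L$_0(\Theta)$, M, D$(\Theta)$, Id$(\Theta)$ *and* S, *$\hat\theta_n\to\theta^*$ almost surely.*

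Let $\tilde f^t_\theta=f_\theta(\tilde Y_{t-1},\tilde Y_{t-2},\dots)$ and $\tilde\Sigma=\mathbb E\big[\partial\tilde f^0_{\theta^*}(\partial\tilde f^0_{\theta^*})'/\tilde f^0_{\theta^*}\big]$.

**Theorem 3.2.** *Assume in addition* L$_1(\Theta)$, L$_2(\Theta)$ *and* Var$(\Theta)$. *Then $\tilde\Sigma$ is positive definite, $\hat\Sigma_n\to\tilde\Sigma$ in probability, and*
$$\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{\mathcal D}\mathcal N(0,\tilde\Sigma^{-1}).$$

## 4 Inference in the critical and explosive regimes

Consider model (4) with $\phi^*(1)\ge1$, and write $\phi_k^*=\phi_k(\vartheta^*)$. Define the growth rate $\rho\ge1$ and two related constants by
$$\phi^*(1/\rho)=1,\qquad\mu=\sum_kk\phi_k^*\rho^{-k},\qquad R=\rho^{-1/2}.$$
The model is *critical* if $\rho=1$ and *explosive* if $\rho>1$.

**Assumption N$_1$.** $\gcd\{k:\phi^*_k>0\}=1$. If $\rho=1$, then also $\sum_kk^3\bar\phi_k<\infty$.

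Under N$_1$, the point $1/\rho$ is a simple zero of $1-\phi^*$ and its only zero in $|z|\le1/\rho$. Let $\Pi$ be the real polynomial with $\Pi(0)=1$ whose zeros are those of $1-\phi^*$ in $|z|\le R$, with their multiplicities. Let $m\ge1$ be its degree. In the critical case $\Pi(z)=1-z$. Put
$$\mathcal T=\{v\in\mathbb R^{d-1}:\ \dot\phi_v\text{ vanishes at the zeros of }\Pi\text{, with multiplicity}\}.$$

**Assumption N$_2$.** $\mathcal T$ has codimension $m$.

Both assumptions hold automatically for INGARCH models. On $\mathcal T$ define the quadratic form
$$I(v)=\frac1{2\pi}\int_0^{2\pi}\bigg|\frac{\dot\phi_v(Re^{iu})}{1-\phi^*(Re^{iu})}\bigg|^2du, \tag{7}$$
which is positive definite under Var$(\Theta)$. Let $V$ be the covariance matrix of the Gaussian law on $\mathcal T$ with density proportional to $e^{-I(v)/2}$. It has rank $d-1-m$.

Write $\hat\theta_n=(\hat\omega_n,\hat\vartheta_n)$, and let $\hat V_n$ be the $\vartheta$-block of $\hat\Sigma_n^{-1}$.

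**Theorem 4.1.** *In model (4) with $\phi^*(1)\ge1$, assume* L$_0(\Theta)$, L$_1(\Theta)$, M, Id$(\Theta)$, Var$(\Theta)$, N$_1$ *and* N$_2$. *Then*
$$\sqrt n(\hat\vartheta_n-\vartheta^*)\xrightarrow{\mathcal D}\mathcal N(0,V)\qquad\text{and}\qquad\hat V_n\xrightarrow{\mathbb P}V.$$

The next two theorems describe the intercept and the directions in which convergence is faster.

### 4.1 Asymptotics in the critical regime

Let $\mathcal W$ be a standard Brownian motion, and let $\mathcal X$ solve $\mu\,d\mathcal X_s=\omega^*ds+\sqrt{\mathcal X_s}\,d\mathcal W_s$ with $\mathcal X_0=0$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1 with $\rho=1$, we have $\hat\omega_n-\omega^*=O_P\big((\log n)^{-1/2+\epsilon}\big)$ for every $\epsilon>0$, and*
$$n\big(\phi_{\hat\vartheta_n}(1)-1\big)\xrightarrow{\mathcal D}\frac{\mu\mathcal X_1-\omega^*}{\int_0^1\mathcal X_s\,ds}.$$
*This convergence is joint with that of Theorem 4.1, and the two limits are independent.*

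### 4.2 Asymptotics in the explosive regime

**Theorem 4.3.** *Under the assumptions of Theorem 4.1 with $\rho>1$, the following hold.*

*(i) For each zero $z_0$ of $\Pi$ with $|z_0|<R$, we have $\phi_{\hat\vartheta_n}(z_0)-1=O_P\big((|z_0|/R)^n\big)$. For $z_0=1/\rho$ this is $O_P(\rho^{-n/2})$.*

*(ii) If $\Pi$ has no zero on $|z|=R$, then $2\{\hat L_n(\hat\theta_n)-\max_\omega\hat L_n(\omega,\vartheta^*)\}\xrightarrow{\mathcal D}\chi^2_{d-1}$.*

*(iii) If $m=1$, then $\big(\sum_{t=1}^nY_t\big)^{1/2}\big(\phi_{\hat\vartheta_n}(1/\rho)-1\big)\xrightarrow{\mathcal D}\mathcal N(0,1)$, jointly with and independently of the limit in Theorem 4.1.*

*(iv) The laws of $(Y_t)_{t\ge1}$ under the parameters $(\omega,\vartheta^*)$, $\omega\in[\underline\omega,\overline\omega]$, are equivalent. Hence no estimator of the intercept is consistent.*

**Corollary 4.1.** *Consider the INGARCH($p,q$) model (5), with $\beta^*(z)$ and $1-\alpha^*(z)$ coprime and $\sup_{t\le0}\mathbb EY_t^2<\infty$. Whatever the value of $\alpha^*(1)+\beta^*(1)$, $\sqrt n(\hat\vartheta_n-\vartheta^*)$ has a centered Gaussian limit, whose covariance matrix is consistently estimated by $\hat V_n$. Theorems 3.1 and 3.2 apply if $\alpha^*(1)+\beta^*(1)<1$, and Theorems 4.1–4.3 apply otherwise.*

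For INGARCH(1,1) with $\alpha_1^*+\beta_1^*\ge1$, we have $\rho=\alpha_1^*+\beta_1^*$ and $m=1$. The space $\mathcal T$ is spanned by $v=(1,-1)'$, and $\dot\phi_v/(1-\phi^*)=-z/(1-\alpha_1^*z)$. Therefore
$$V=(\rho-\alpha_1^{*2})\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
If $\rho>1$, Theorem 4.3(iii) gives $(\sum_{t\le n}Y_t)^{1/2}(\hat\alpha_1+\hat\beta_1-\rho)\xrightarrow{\mathcal D}\mathcal N(0,\beta_1^{*2})$.

Additional zeros already occur for INARCH(2). The values $(\beta_1^*,\beta_2^*)=(3,4)$, $(2,8)$ and $(1,12)$ all give $\rho=4$. Their second zeros lie outside, on, and inside the circle $|z|=R$, respectively.

## 5 Concluding remarks

The usual MLE of the dynamic parameters of an INGARCH model remains valid after a change to a stable, critical or explosive regime. The same holds for the usual estimate of its limiting covariance.

Three questions are not settled here: nonlinear models for which S fails, critical models with $\sum k^3\bar\phi_k=\infty$, and the limit law of $\hat\omega_n$ when $\rho=1$. Consistency in Section 4 is proved in probability only. We make no claim about the monitoring procedure of [13].

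## 6 Proofs of main results

The letters $c,C$ denote positive constants that may change from line to line. Unmarked sums run over $t=1,\dots,n$. Put $\varepsilon_t=Y_t-\lambda_t$ and $\xi_t=\varepsilon_t/\sqrt{\lambda_t}$ for $t\ge1$, and set both to $0$ for $t\le0$. Since $\lambda_t$ is bounded below,
$$\mathbb E(\xi_t^2|\mathcal F_{t-1})=1,\qquad\mathbb E(|\xi_t|^r|\mathcal F_{t-1})\le C_r,\qquad\mathbb E(|\xi_t|\,|\mathcal F_{t-1})\ge c.$$
For $x>-1$ let $\psi(x)=x-\log(1+x)$. Then $\psi(x)\ge x^2/(2+2|x|)$, and $\psi(x)\sim x^2/2$ as $x\to0$. Replacing an intensity $\lambda$ by $\lambda(1+x)$ changes $Y\log\lambda-\lambda$ by
$$(Y-\lambda)x-Y\psi(x). \tag{8}$$

Besides the martingale central limit theorem [8, Corollary 3.1] and its functional form, we use three standard facts.

* **Lenglart's inequality.** If $Z_t\ge0$, $Z_0=0$, and $Z$ has a nondecreasing predictable compensator $A$, then $\mathbb P(Z_n\ge x)\le y/x+\mathbb P(A_n\ge y)$.
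* **Strong law** [8, Theorem 2.18]. Let $A_n\uparrow\infty$ be predictable. A square-integrable martingale whose bracket is at most $CA_n$ is almost surely $o(A_n^{1/2+\epsilon})$ for each $\epsilon>0$.
* **Diffusion approximation** (a special case of [6, Theorem 7.4.1]). Let $Z_n(s)$ be the sum of $b[ns]/n$ and a step martingale starting from $0$. Suppose that, on compact intervals, the sum of the fourth moments of its jumps tends to $0$, and its bracket minus $\int_0^sa(Z_n(u))du$ tends to $0$ uniformly in probability. If $a$ is continuous and the martingale problem with drift $b$ and covariance $a$ is well posed, then $Z_n$ converges weakly to its solution.

### Equivalence of the laws generated by different pasts

Let $P_Y$ be the law of $(Y_t)_{t\ge1}$, and let $P_0$ be this law when $Y_t=0$ for all $t\le0$. Under $P_0$ we have $\lambda_t=\hat f^t_{\theta^*}$, and each $Y_t$ has moments of all orders.

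**Lemma 6.1.** *Under* L$_0(\Theta)$, M *and* D$(\Theta)$, *the laws $P_Y$ and $P_0$ are equivalent. If a sequence of statistics has the same weak limit under $P_0(\cdot|A)$ for every cylinder $A=\{Y_1=y_1,\dots,Y_k=y_k\}$, then it has this limit under $P_Y$.*

**Proof.** Let $d_t=\sum_{k\ge t}\alpha_k^{(0)}Y_{t-k}$. It is $\mathcal F_0$-measurable and $\|d_t\|_2\le Cr_t$, so $\sum_{t\ge1}d_t^2<\infty$ a.s. Fix a past with this property. Along every path, its intensity at time $t$ differs from that of the zero past by at most $d_t$.

The Poisson probabilities $p_j(\lambda)$ satisfy $\sum_jp_j(\lambda)^2/p_j(\bar\lambda)=\exp\{(\lambda-\bar\lambda)^2/\bar\lambda\}$. Hence the likelihood ratio martingales, in both directions, have second moments at most $\exp(\sum_{t\ge1} d_t^2/\underline c)$. The two laws are therefore equivalent, and integrating over the past gives $P_Y\sim P_0$.

For the last assertion, approximate $dP_Y/dP_0$ in $L^1(P_0)$ by linear combinations of indicators of cylinders. ∎

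Almost sure convergence, convergence in probability and tightness thus pass between $P_0$ and $P_Y$. The weak limits below come from martingale arguments in which any fixed number of initial terms is negligible. They are unchanged by conditioning on a cylinder, so it suffices to derive them under $P_0$.

### Proof of Proposition 2.1

(i) Since $\mathbb EY_t^2=\mathbb E\lambda_t^2+\mathbb E\lambda_t$,
$$\|Y_t\|_2\le\|\lambda_t\|_2+\tfrac12\le b_0+\tfrac12+\sum_{k\ge1}b_k\|Y_{t-k}\|_2.$$
Induction gives $\sup_t\|Y_t\|_2<\infty$, and Fatou's lemma gives S.

(ii) If $\tilde Y$ exists, Lemma 6.1 applies to it, and S follows from the ergodic theorem.

Conversely, assume S, which then also holds under $P_0$. For each $j\ge0$ and each indicator $g$ of a cylinder, the martingale strong law gives
$$\frac1n\sum g(Y_{t-1},Y_{t-2},\dots)\{\mathbf 1(Y_t=j)-p_j(\lambda_t)\}\to0\qquad P_0\text{-a.s.}$$
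Choose a path on which these countably many limits hold and $n^{-1}\sum Y_t^2\le K<\infty$ along a subsequence. Along it, the empirical laws of $(Y_t,Y_{t-1},\dots)$, $1\le t\le n$, have all coordinate second moments at most $K$, so they are tight. A limit point is shift invariant and defines a stationary process $\tilde Y$ with $\mathbb E\tilde Y_0^2\le K$.

The function $p_j$ is 1-Lipschitz. Setting all arguments of $f_{\theta^*}$ beyond the $k$-th to zero thus changes the displayed average by at most $r_{k+1}\sqrt K$, and likewise the corresponding expectation for $\tilde Y$. We may therefore pass to the limit, and $\tilde Y$ solves (1).

Let $A$ be an invariant event of positive probability. Up to null sets, it belongs to $\sigma(\tilde Y_s,s\le t)$ for every $t$, and also to $\sigma(\tilde Y_s,s\ge1)$. By the first property, conditioning on $A$ gives another stationary solution with finite variance. By Lemma 6.1, the two solutions have equivalent laws on $t\ge1$. The second property then forces $\mathbb P(A)=1$. Uniqueness follows because distinct ergodic laws are singular on $t\ge1$. ∎

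**Lemma 6.2.** *Let $h$ be Lipschitz with summable coefficients $(\alpha_k)$. If $h(\tilde Y_0,\tilde Y_{-1},\dots)=0$ a.s., then $h=0$ on $\mathcal Y_0$.*

**Proof.** Let $y\in\mathcal Y_0$ vanish beyond index $t$. Given $(\tilde Y_s)_{s\le0}$, the event $(\tilde Y_t,\dots,\tilde Y_1)=(y_1,\dots,y_t)$ has positive probability. Hence $h(y_1,\dots,y_t,\tilde Y_0,\tilde Y_{-1},\dots)=0$ a.s., and $|h(y)|\le\mathbb E\tilde Y_0\sum_{k>t}\alpha_k$. Let $t\to\infty$. ∎

### Proof of Theorem 3.1

By Lemma 6.1 we may take $Y=\tilde Y$. Put $\tilde\ell_t(\theta)=\tilde Y_t\log\tilde f_\theta^t-\tilde f_\theta^t$. Since $\mathbb E\tilde Y_0^2<\infty$, we have $\mathbb E\|\tilde\ell_0\|_\Theta<\infty$.

The $t$-th term of $\hat L_n$ differs from $\tilde\ell_t$ by at most $(1+\tilde Y_t/\underline c)d_t$, and $d_t\to0$ a.s. The uniform ergodic theorem gives $\|n^{-1}\hat L_n-\mathbb E\tilde\ell_0\|_\Theta\to0$ a.s. By (8),
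$$\mathbb E\tilde\ell_0(\theta)-\mathbb E\tilde\ell_0(\theta^*)=-\mathbb E\big[\tilde f^0_{\theta^*}\,\psi(\tilde f^0_\theta/\tilde f^0_{\theta^*}-1)\big].$$
This is negative for $\theta\ne\theta^*$, by Lemma 6.2 and Id$(\Theta)$. Continuity and compactness complete the proof. ∎

### Proof of Theorem 3.2

Lemma 6.2 and Var$(\Theta)$ show that $\tilde\Sigma$ is positive definite. Put $\hat\lambda_t=\hat f^t_{\theta^*}$, $g_t=\partial\hat f^t_{\theta^*}$ and $G_t=\|\partial\hat f^t_\theta\|_\Theta+\|\partial^2\hat f^t_\theta\|_\Theta$. We claim that, in probability,
$$\frac1n\sum\frac{g_tg_t'}{\hat\lambda_t}\to\tilde\Sigma,\qquad\frac1n\sum\frac{Y_tg_tg_t'}{\hat\lambda_t^2}\to\tilde\Sigma,\qquad\frac1n\Big\|\sum\Big(\frac{Y_t}{\hat\lambda_t}-1\Big)\partial^2\hat f^t_\theta\Big\|_\Theta\to0. \tag{9}$$
We also claim that, almost surely,
$$\limsup_n\frac1n\sum\Big(1+\frac{Y_t}{\hat\lambda_t}\Big)G_t^2\,\mathbf 1(G_t\ge K) \tag{10}$$
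is finite for $K=0$ and tends to $0$ as $K\to\infty$.

It is enough to check these claims for $Y=\tilde Y$. Then $\hat\lambda_t/\tilde f^t_{\theta^*}\to1$ a.s., and $G_t$ is bounded by the stationary, predictable, square-integrable variable $C+\sum_k(\alpha_k^{(1)}+\alpha_k^{(2)})\tilde Y_{t-k}$. Moreover $\|\partial^i\hat f^t_\theta-\partial^i\tilde f_\theta^t\|_\Theta\to0$ in $L^2$. Since $\tilde Y_t/\tilde f^t_{\theta^*}$ has conditional mean one, we may replace hats by tildes in (9). The ergodic theorem then gives both claims. Note that (10) implies $\max_{t\le n}G_t=o(\sqrt n)$.

Now work under $P_0$, where $\hat\lambda_t=\lambda_t$. The score $\Lambda_n=\sum\varepsilon_tg_t/\lambda_t$ is a martingale. By (9) and $n^{-2}\sum G_t^4\to0$, we get $n^{-1/2}\Lambda_n\xrightarrow{\mathcal D}\mathcal N(0,\tilde\Sigma)$.

Let $h=h_n\to0$ in probability, and put $x_t=\hat f^t_{\theta^*+h}/\lambda_t-1$. Then $|\lambda_tx_t-h'g_t|\le\|h\|^2G_t$. Taylor's formula, (9) and (10) give
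$$\sum\varepsilon_tx_t=h'\Lambda_n+o_P(n\|h\|^2),\qquad\sum Y_tx_t^2=nh'\tilde\Sigma h+o_P(n\|h\|^2).$$
Apply (8) and discard the non-negative terms $Y_t\psi(x_t)$ with $G_t\ge K$. On the remaining indices $x_t\to0$ uniformly. Letting $K\to\infty$ and using (10), we obtain
$$\hat L_n(\theta^*+h)-\hat L_n(\theta^*)\le h'\Lambda_n-\tfrac n2h'\tilde\Sigma h+o_P(n\|h\|^2). \tag{11}$$
If $h=O_P(n^{-1/2})$, then $\max_t|x_t|\to0$ and (11) is an equality.

Theorem 3.1 and (11) give $\hat\theta_n-\theta^*=O_P(n^{-1/2})$. Comparing with $h=\tilde\Sigma^{-1}\Lambda_n/n$ then gives $\sqrt n(\hat\theta_n-\theta^*)=n^{-1/2}\tilde\Sigma^{-1}\Lambda_n+o_P(1)$. Finally, at $h=\hat\theta_n-\theta^*$ we have $\max_t|x_t|\to0$ and $\|\partial\hat f^t_{\hat\theta_n}-g_t\|\le\|h\|G_t$. Hence $\hat\Sigma_n\to\tilde\Sigma$ by (9) and (10). ∎

### Decomposition of the linear model

From now on the assumptions of Theorem 4.1 hold, and we work under $P_0$. Let $B$ be the backshift operator. Put $\eta_t=\omega^*+\varepsilon_t$ for $t\ge1$ and $\eta_t=0$ otherwise, so that $(1-\phi^*(B))Y_t=\eta_t$. All sequences vanish for $t\le0$, so identities between formal power series can be applied to them.

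The series $(1-\phi^*(z))/(1-\rho z)$ has coefficients $q_j=\sum_{k>j}\phi^*_k\rho^{j-k}\ge\phi^*_{j+1}/\rho$. With $T_t=\sum_{s\le t}\rho^{-s}\eta_s$, it follows that
$$\rho^tT_t=\sum_{j\ge0}q_jY_{t-j}\ge0,\qquad\lambda_t\le\omega^*+\rho^tT_{t-1}. \tag{12}$$

For a real series $\delta(z)=\sum_{k\ge1}\delta_kz^k$, let $\|\delta\|_*$ be the least constant such that $|\delta_k|\le\|\delta\|_*\bar\phi_k$ for all $k$. We consider only series with $\|\delta\|_*<\infty$.

Let $Q=(1-\phi^*)/\Pi$. Let $a(z)=\sum_{j=1}^ma_jz^j$ be the polynomial that interpolates $\delta/Q$ at the zeros of $\Pi$, with multiplicity, and identify it with the vector $a\in\mathbb R^m$. Define $\chi=(\chi_k)$ by
$$\frac{\delta(z)}{1-\phi^*(z)}=\frac{a(z)}{\Pi(z)}+\sum_{k\ge1}\chi_k\Big(\frac zR\Big)^k. \tag{13}$$
The map $\delta\mapsto(a,\chi)$ is linear and injective. There are constants $c_k$ such that
$$\|a\|\le C\|\delta\|_*,\qquad|\chi_k|\le c_k\|\delta\|_*,\qquad\sum_kkc_k<\infty. \tag{14}$$
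For $\rho>1$, this is Cauchy's estimate on a circle of radius slightly larger than $R$.

For $\rho=1$ we have $a_1=\delta(1)/\mu$, and the last series in (13) is $(\delta-a_1zQ)/\{(1-z)Q\}$. The $k$-th coefficient of $(\delta-a_1zQ)/(1-z)$ is at most $C\|\delta\|_*\sum_{j>k}(\bar\phi_j+q_{j-1})$ in modulus. By N$_1$, this bound is summable with weight $k$. Since $Q$ has no zero in the closed unit disc, Wiener's lemma shows that $1/Q$ has summable coefficients. So does its derivative $-Q^{-2}\,dQ/dz$, and (14) follows.

Put $S_t=\Pi(B)^{-1}\eta_t$ and
$$X_t=(S_{t-1},\dots,S_{t-m})'/\sqrt{\lambda_t},\qquad e_{t,k}=R^{-k}\eta_{t-k}/\sqrt{\lambda_t}.$$
These variables are predictable, and (13) becomes
$$u_t(\delta):=\frac{\delta(B)Y_t}{\sqrt{\lambda_t}}=a'X_t+\sum_{k\ge1}\chi_ke_{t,k}. \tag{15}$$
The first term produces the fast rates. The second will be close to a moving average of the $\xi_t$. Set
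$$\zeta_t=1+|\xi_t|+\sum_kc_k|e_{t,k}|+\frac{\|X_t\|}{\sqrt{\lambda_t}},\qquad J_n=\sum\frac1{\lambda_t},\qquad\Gamma_{n,k}=\frac1{\sqrt n}\sum\xi_t\xi_{t-k}.$$
We have $n^{-1}\sum\xi_{t-k}\xi_{t-l}\to\mathbf 1(k=l)$ in $L^2$. Hence the $\Gamma_{n,k}$, $k\ge1$, converge jointly to independent standard normal variables. Also $\mathbb E\Gamma_{n,k}^2\le1$.

**Lemma 6.3.** *There are deterministic invertible matrices $H_n$ with $\|H_n^{-1}\|=O(1/n)$ such that, with*
$$X_{nt}=H_n^{-1}X_t,\qquad F_n=\sum X_{nt}X_{nt}',\qquad\kappa_n=\sum\frac{\zeta_t}{\sqrt{\lambda_t}}\Big(\|X_{nt}\|+\frac{\zeta_t}{\sqrt n}\Big),$$
*the following hold.*

*(a) $n^{-1}\sum\zeta_t^r=O_P(1)$ for all $r\ge1$. Hence $\zeta_n^*:=\max_{t\le n}\zeta_t=o_P(n^\epsilon)$ for all $\epsilon>0$.*

*(b) $D_n:=\sum_k(c_k/k)\,n^{-1}\sum_t(e_{t,k}-\xi_{t-k})^2=o_P(1)$.*

*(c) $F_n$ and $F_n^{-1}$ are $O_P(1)$. Moreover $\sum X_{nt}\xi_{t-k}=o_P(\sqrt n)$ for each $k\ge1$, and $\sum\zeta_t\|X_{nt}\|^2/\sqrt{\lambda_t}=o_P(1)$.*

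*(d) If $\rho>1$, then $J_n=O(1)$ a.s. and $\kappa_n=o_P(1)$. If $\rho=1$, there is $b\in(0,1/2)$ such that $(\log n)/J_n=O_P(1)$, $J_n=O_P(n^{1-b})$ and $\kappa_n=O_P(J_n^{1/2-b})$.*

**Proof for $\rho=1$.** Here $S_t=T_t=\sum_{s\le t}\eta_s$. Take $H_n=\mu n$.

*Moment bounds.* Put $\sigma_t^2=\omega^*+S_{t-1}$. By (12), $\omega^*\le\lambda_t\le\sigma_t^2$. Thus $\mathbb E\lambda_t\le\mathbb E\sigma_t^2=\omega^*t$ and $\mathbb E\sigma_t^4\le Ct^2$. Furthermore,
$$|\sigma_{t+1}-\sigma_t|\le|\eta_t|/\sigma_t\le\sqrt{\omega^*}+|\xi_t|.$$
For $1\le k<t$ and every $r$, this gives $\|\sigma_{t-k}-\sigma_t\|_r\le C_rk$, and then $\|\eta_{t-k}/\sigma_t\|_r\le C_rk$.

Applying (15) to $\delta=\phi^*$ gives
$$\mu\lambda_t-\sigma_t^2=(\mu-1)\omega^*+\mu\sum_k\chi_k(\phi^*)\eta_{t-k}.$$
By (14), $(\mu\lambda_t-\sigma_t^2)/\sigma_t$ is bounded in every $L^r$. So is $\sqrt{\mu\lambda_t}-\sigma_t$, which is smaller in modulus. Consequently, uniformly in $t$,
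$$\Big\|\frac{\sigma_t}{\sqrt{\lambda_t}}\Big\|_r+\|X_t-\mu\sqrt{\lambda_t}\|_r\le C_r,\qquad\|e_{t,k}\|_r+\|\sqrt{\lambda_{t-k}}-\sqrt{\lambda_t}\|_r\le C_rk\quad(k<t). \tag{16}$$
Since $X_t/\sqrt{\lambda_t}\le\sigma_t^2/\lambda_t$, the variables $\zeta_t$ are bounded in every $L^r$. This proves (a).

*Negative moments.* For $x>-1$ and $0<\tau<1$, we have $(1+x)^{1-\tau}\ge(1+x)(1-\tau x)$. Taking $x=\eta_t/\sigma_t^2$ gives
$$\mathbb E(\sigma_{t+1}^{2-2\tau}-\sigma_t^{2-2\tau}\mid\mathcal F_{t-1})\ge\sigma_t^{-2\tau}\{(1-\tau)\omega^*-\tau(\omega^*+1)\}.$$
Fix $\tau$ so small that the term in braces is positive. Summation and Jensen's inequality give $\sum\mathbb E\sigma_t^{-2\tau}\le Cn^{1-\tau}$. By (16) and the Cauchy–Schwarz inequality,
$$\frac1n\sum\mathbb E(n/\lambda_t)^{\tau/2}\le C,\qquad\text{and hence}\qquad\mathbb EJ_n\le Cn^{1-\tau/2}. \tag{17}$$
For $k<t$,
$$e_{t,k}-\xi_{t-k}=\big\{\omega^*+\xi_{t-k}(\sqrt{\lambda_{t-k}}-\sqrt{\lambda_t})\big\}/\sqrt{\lambda_t},$$
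and the difference vanishes for $k\ge t$. Thus $\mathbb ED_n\le C(\mathbb EJ_n/n)^{1/2}\sum_kkc_k\to0$, which is (b).

For (d), note that $(\sum1/t)^2\le J_n\sum\lambda_t/t^2=J_n\,O_P(\log n)$. The part of $\kappa_n$ containing $X_{nt}$ is at most $Cn^{-1}\sum\zeta_t^2$. For the other part, Hölder's inequality and (a) give
$$\frac1n\sum\zeta_t^2\Big(\frac n{\lambda_t}\Big)^{1/2}\le O_P(1)\Big\{\frac1n\sum\Big(\frac n{\lambda_t}\Big)^{\tau/2}\Big\}^{1/4}J_n^{1/2-\tau/8}.$$
By (17), (d) holds with $b=\tau/8$.

*Diffusion limit.* Consider $S_{[ns]}/n$ together with $n^{-1/2}\sum_{t\le ns}\xi_t\xi_{t-k}$ for finitely many $k\ge1$. The first coordinate has drift $\omega^*[ns]/n$. By (16), its bracket is
$$n^{-2}\sum_{t\le ns}\lambda_t=\mu^{-1}\int_0^s\frac{S_{[nu]}}{n}\,du+o_P(1).$$
The other coordinates have limiting bracket $s$ times the identity. By (16) and Doob's inequality, locally uniformly in $s$,
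$$\sum_{t\le ns}\sqrt{\lambda_t}\,\xi_{t-k}=\sum_{t\le ns}\varepsilon_{t-k}+O_P(n)=O_P(n).$$
The cross brackets are these sums divided by $n^{3/2}$, so they vanish. The fourth moments of the jumps sum to $O(1/n)$. The limiting martingale problem, with variance function $\max(x,0)/\mu$ in the first coordinate, is well posed by the Yamada–Watanabe theorem. The limit is therefore $\mu\mathcal X$ together with independent Brownian motions.

By (16), $F_n=n^{-2}\sum\lambda_t+o_P(1)$ and $\sum\xi_tX_{nt}=S_n/n-\omega^*+o_P(1)$. Hence
$$\Big(F_n,\sum\xi_tX_{nt}\Big)\xrightarrow{\mathcal D}\Big(\int_0^1\mathcal X_s\,ds,\ \mu\mathcal X_1-\omega^*\Big), \tag{18}$$
jointly with the $\Gamma_{n,k}$ and independently of their limits. The integral is positive because $\omega^*>0$. The preceding display and (16) also give $\sum X_{nt}\xi_{t-k}=O_P(1)$. Finally,
$$\sum\zeta_tX_{nt}^2/\sqrt{\lambda_t}\le Cn^{-2}\sum\zeta_t^3\sqrt{\lambda_t}=O_P(n^{-1/2}).$$
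This proves (c).

**Proof for $\rho>1$.** Here $K$ denotes an almost surely finite random constant.

*Growth.* Put $\bar T_n=T_n+\omega^*\rho^{-n}/(\rho-1)$. By (12), $\mathbb E(\lambda_t|\mathcal F_n)\le C\rho^t\bar T_n$ for $t>n$. In particular $\mathbb E|\eta_t|\le C\rho^{t/2}$. So, almost surely, $W(z)=\sum_{t\ge1}z^t\eta_t$ converges absolutely for $|z|<R$. For fixed $z$,
$$v_n^2:=\operatorname{Var}(W(z)\mid\mathcal F_n)\le C|z|^{2n}\rho^n\bar T_n. \tag{19}$$
The variable $W(1/\rho)\ge0$ has conditional mean $\bar T_n$ and conditional variance at most $C\bar T_n^2$. Thus $\mathbb P(W(1/\rho)>0\mid\mathcal F_n)\ge c$, and Lévy's zero–one law gives $W(1/\rho)>0$ a.s.

For some $\rho_1\in(\sqrt\rho,\rho)$, the coefficients of $\phi^*/(1-\phi^*)$ are $\rho^k/\mu+O(\rho_1^k)$. Since $\sum_{t\ge1}\rho_1^{-t}|\eta_t|<\infty$,
$$\lambda_t=W_*\rho^t+O(\rho_1^t)\quad\text{a.s.},\qquad W_*=W(1/\rho)/\mu>0. \tag{20}$$
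The coefficients of $1/\Pi$ are $O(\rho^k)$, so $\|X_t\|\le K\sqrt{\lambda_t}$. By (20), for $k<t$ we also have $|e_{t,k}-\xi_{t-k}|\le\gamma_{t-k}(1+|\xi_{t-k}|)$, where $\gamma_s\to0$ a.s. This proves (a) and (b). It also shows that $J_n=O(1)$ and $\sum_{t\ge1}\zeta_t^2/\sqrt{\lambda_t}<\infty$ a.s.

*Non-vanishing of $W$.* Fix $0<|z|<R$. Let $E=\{W(z)=0\}$ and $Z=W(z)-\mathbb E(W(z)|\mathcal F_n)$. The variable $Z$ is conditionally centered, and on $E$ it equals an $\mathcal F_n$-measurable variable. Therefore
$$\mathbb E(|Z|\mid\mathcal F_n)\le2\,\mathbb E(|Z|\mathbf 1_{E^c}\mid\mathcal F_n)\le2v_n\,\mathbb P(E^c|\mathcal F_n)^{1/2}.$$
By Jensen's inequality, the left side is at least $|z|^{n+1}\mathbb E(|\varepsilon_{n+1}|\mid\mathcal F_n)\ge c|z|^n\sqrt{\lambda_{n+1}}$. So (19) and (20) give $\liminf_n\mathbb P(E^c|\mathcal F_n)>0$ a.s. By Lévy's law, $W(z)\ne0$ a.s.

*Change of basis.* Let $\Pi_1$, with $\Pi_1(0)=1$, be the factor of $\Pi$ containing the zeros in $|z|<R$. By partial fractions, we may replace the basis $z^j/\Pi(z)$ that defines $X_t$ by two blocks:

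* the functions $z^j/\Pi_1(z)$, $1\le j\le\deg\Pi_1$;
* the functions $z(1-z/z_0)^{-j}$, where $z_0$ is a zero on $|z|=R$ and $j$ ranges from $1$ to its multiplicity.

For conjugate zeros we take real and imaginary parts. This fixed change of coordinates is absorbed into $H_n$.

*Zeros inside the circle.* The first block is $\mathbf S_{t-1}/\sqrt{\lambda_t}$, where $\mathbf S_t=A\mathbf S_{t-1}+\eta_t\iota$. Here $\iota=(1,0,\dots,0)'$, and $A$ is the companion matrix whose eigenvalues are the reciprocals of the zeros of $\Pi_1$.

We have $A^{-t}\mathbf S_t\to W(A^{-1})\iota$ a.s. The matrix $W(A^{-1})$ commutes with $A$, and it is a.s. invertible by the non-vanishing of $W$. Since $\iota$ is a cyclic vector for $A$, so is $\mathbf w=W_*^{-1/2}A^{-1}W(A^{-1})\iota$. Normalize this block by $(RA)^n$. Then
$$X^{(1)}_{nt}=(RA)^{-(n-t)}\mathbf w_t,\qquad\mathbf w_t\to\mathbf w\quad\text{a.s.} \tag{21}$$
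The spectral radius of $(RA)^{-1}$ is less than one, so $\|X_{nt}^{(1)}\|\le K\nu^{n-t}$ for some $\nu<1$. The Gram matrix of this block converges a.s. to $\sum_{j\ge0}(RA)^{-j}\mathbf w\mathbf w'(RA')^{-j}$, which is positive definite because $\mathbf w$ is cyclic. Also $\sum\|X^{(1)}_{nt}\|(1+|\xi_{t-k}|)=O_P(1)$.

*Zeros on the circle.* Let $z_0=Re^{iu}$. The variable $(1-B/z_0)^{-j}\eta_{t-1}$ is $z_0^{1-t}$ times the $j$-fold cumulative sum of $z_0^s\eta_s$ at time $t-1$. By (20), $z_0^s\eta_s-\sqrt{W_*}e^{ius}\xi_s$ is a.s. absolutely summable. Normalize this coordinate by $n^j$. Then, uniformly in $t\le n$,
$$X_{nt}^{(u,j)}=n^{-1/2}Re^{-iu(t-1)}\{Z_n^{u,j}(t/n)+o_P(1)\}, \tag{22}$$
where $Z_n^{u,j}$ is $n^{1/2-j}$ times the $j$-fold cumulative sum of $e^{ius}\xi_s$.

By the functional central limit theorem, $Z_n^{u,1},Z_n^{u,2},\dots$ converge to a nondegenerate real or complex Brownian motion and its successive integrals. These functions are a.s. linearly independent, since Brownian paths are not differentiable. So each frequency $u$ has a positive definite limiting Hermitian Gram matrix.

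By tightness, the $Z_n^{u,j}$ can be uniformly approximated in probability by step functions on a fixed fine grid. On each grid interval, the averages of $e^{i(u-\bar u)t}$ for distinct frequencies $u,\bar u$ tend to $0$, as do the averages of $e^{-iut}\xi_{t-k}$. Hence the Gram entries between distinct frequencies tend to $0$, and $\sum X^{(u,j)}_{nt}\xi_{t-k}=o_P(\sqrt n)$. The entries between the two blocks also tend to $0$, because (22) is uniformly $O_P(n^{-1/2})$ and $\sum\|X_{nt}^{(1)}\|=O(1)$.

This proves (c) except for its last assertion. That assertion and $\kappa_n=o_P(1)$ follow from $\sum_{t\ge1}\zeta_t^2/\sqrt{\lambda_t}<\infty$, since $\|X_{nt}\|^2\le\|F_n\|$ and $X_{nt}\to0$ for fixed $t$. ∎

Put $U_n=\sum\xi_tX_{nt}$. By Lenglart's inequality, $U_n=O_P(1)$. For $\delta$ with components $(a,\chi)$, define
$$N_n(\delta)^2=\|H_n'a\|^2+n\|\delta\|_*^2,\qquad\mathcal I_n(\delta)=a'H_nF_nH_n'a+n\sum_k\chi_k^2.$$

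**Lemma 6.4.** *Uniformly in $\delta$,*
$$\sum u_t^2=\mathcal I_n+o_P(N_n^2), \tag{23}$$
$$\sum\xi_tu_t=a'H_nU_n+\sqrt n\sum_k\chi_k\Gamma_{n,k}+o_P(N_n)=O_P(N_n), \tag{24}$$
$$\sum\frac{\zeta_tu_t^2}{\sqrt{\lambda_t}}=o_P(N_n^2),\qquad\sum\frac{\zeta_t|u_t|}{\sqrt{\lambda_t}}\le\kappa_nN_n. \tag{25}$$

**Proof.** By (14) and the Cauchy–Schwarz inequality, replacing $e_{t,k}$ by $\xi_{t-k}$ in (15) produces errors whose squares sum to at most $CN_n^2D_n$. After this replacement, the error in (23) is at most $N_n^2$ times
$$\sum_{k,l}c_kc_l\Big|\frac1n\sum_t\xi_{t-k}\xi_{t-l}-\mathbf 1(k=l)\Big|+\frac2{\sqrt n}\sum_kc_k\Big\|\sum_tX_{nt}\xi_{t-k}\Big\|.$$
The first sum tends to $0$ in $L^1$. In the second, each term tends to $0$ in probability and is at most $2c_k(\operatorname{tr}F_n)^{1/2}(n^{-1}\sum\xi_t^2)^{1/2}$. This proves (23).

Let $M_{n,k}=n^{-1/2}\sum_t\xi_t(e_{t,k}-\xi_{t-k})$. The error in (24) is at most $N_n\sum_kc_k|M_{n,k}|$, and
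$$\Big(\sum_kc_k|M_{n,k}|\Big)^2\le C\sum_k(c_k/k)M_{n,k}^2.$$
The last sum has compensator $D_n$, so it is $o_P(1)$ by Lenglart's inequality.

Finally, $|u_t|\le N_n(\|X_{nt}\|+\zeta_t/\sqrt n)$. This gives (25), by Lemma 6.3(c) and the bound $n^{-1}\sum\zeta_t^3/\sqrt{\lambda_t}=O_P(\sqrt{J_n/n})=o_P(1)$. ∎

### Proof of Theorem 4.1

Write $w=\omega-\omega^*$ and $M_n=\sum\varepsilon_t/\lambda_t$. The martingale $M_n$ has bracket $J_n\le Cn$. Unless stated otherwise, $a$, $\chi$, $u_t$, $N_n$ and $\mathcal I_n$ are evaluated at $\delta=\phi_\vartheta-\phi^*$.

By dominated convergence, the map $\vartheta\mapsto(a,\chi)\in\mathbb R^m\times\ell^2$ is continuous on $\mathcal V$ and $C^1$ near $\vartheta^*$. By Id it vanishes only at $\vartheta^*$, and by Var its derivative there is injective. Compactness and (14) then show that
$$\|\vartheta-\vartheta^*\|^2,\qquad\|\delta\|_*^2,\qquad\|a\|^2+\sum_k\chi_k^2$$
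are comparable on $\mathcal V$. With Lemma 6.3(c) we get, uniformly in $\vartheta$,
$$c\,n\|\vartheta-\vartheta^*\|^2\le N_n^2\le O_P(1)\,\mathcal I_n,\qquad\mathcal I_n\le O_P(1)\,N_n^2. \tag{26}$$

**Step 1: a preliminary rate.** Let $x_t=\hat f^t_\theta/\lambda_t-1=w/\lambda_t+u_t/\sqrt{\lambda_t}$. Then $|x_t|\le C\zeta_n^*$ on $\Theta$. At $\theta=\hat\theta_n$, (8) gives $\sum Y_t\psi(x_t)\le wM_n+\sum\xi_tu_t$. Hence
$$\sum Y_tx_t^2\le\zeta_n^*\,O_P(\sqrt n+N_n).$$
On the other hand $Y_t/\lambda_t=1+\xi_t/\sqrt{\lambda_t}$, so (23) and (25) give
$$\sum Y_tx_t^2\ge\sum\frac{Y_t}{\lambda_t}\Big(\frac{u_t^2}2-\frac{w^2}{\lambda_t}\Big)\ge\tfrac12\mathcal I_n-o_P(N_n^2)-C\zeta_n^*J_n.$$
Thus $N_n^2\le\zeta_n^*O_P(J_n+\sqrt n+N_n)$. By Lemma 6.3(a), (d) and (26), there is $b'\in(0,1/2)$ such that, with probability tending to one,
$$\hat\vartheta_n\in\mathcal V_n:=\{\vartheta:\|\vartheta-\vartheta^*\|\le n^{-b'}\}.$$

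**Step 2: an expansion that is uniform in the intercept.** The ratio $(\lambda_t+w)/\lambda_t$ lies in $[\underline\omega/\omega^*,\overline\omega/\omega^*]$. Put $y_t=\sqrt{\lambda_t}u_t/(\lambda_t+w)$, so that $\hat f^t_\theta=(\lambda_t+w)(1+y_t)$. For $\vartheta\in\mathcal V_n$ we have $\max_t|y_t|\le C\zeta_n^*n^{-b'}=o_P(1)$. By (8),
$$\hat L_n(\omega,\vartheta)-\hat L_n(\omega,\vartheta^*)=\sum\xi_tu_t-w\sum\frac{Y_tu_t}{\sqrt{\lambda_t}(\lambda_t+w)}-\frac{1+o_P(1)}2\sum\frac{Y_t\lambda_t}{(\lambda_t+w)^2}u_t^2.$$
Now $Y_t/(\lambda_t+w)\le C\zeta_t$ and $|Y_t\lambda_t/(\lambda_t+w)^2-1|\le C\zeta_t/\sqrt{\lambda_t}$. Lemma 6.4 therefore gives, uniformly in $\omega$ and in $\vartheta\in\mathcal V_n$,
$$\hat L_n(\omega,\vartheta)-\hat L_n(\omega,\vartheta^*)=\sum\xi_tu_t-\tfrac12\mathcal I_n+o_P(N_n^2)+O(|w|\kappa_nN_n). \tag{27}$$

**Step 3: the intercept does not interfere.** Let $\hat w=\hat\omega_n-\omega^*$. We show that $\hat w\kappa_n=o_P(1)$. For $\rho>1$ this is Lemma 6.3(d).

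Let $\rho=1$. Then $J_n\uparrow\infty$ a.s., and the strong law gives $M_n=o(J_n^{1/2+\epsilon})$ and $\sum Y_t/\lambda_t^2\sim J_n$. By (8), for large $n$,
$$\hat L_n(\omega,\vartheta^*)-\hat L_n(\theta^*)\le wM_n-cw^2J_n.$$
By (24) and (26), the right side of (27) is at most $O_P(1+w^2\kappa_n^2)$, and $\kappa_n^2=o_P(J_n)$. Adding the two bounds at $\hat\theta_n$ gives $\hat w^2J_n=O_P(1+|\hat wM_n|)$. Hence
$$\hat w=O_P(J_n^{-1/2+\epsilon})\qquad\text{for every }\epsilon>0. \tag{28}$$
Taking $\epsilon<b$ proves the claim.

**Step 4: the limit law.** The estimator $\hat\vartheta_n$ maximizes $\hat L_n(\hat\omega_n,\cdot)$. So (24), (26), (27) and Step 3 give $N_n=O_P(1)$ at $\hat\vartheta_n$.

Define matrices $D$, $\Omega$ (symmetric) and a vector $\Delta_n$ by
$$Dv=a(\dot\phi_v),\qquad v'\Omega v=\sum_k\chi_k(\dot\phi_v)^2,\qquad v'\Delta_n=\sum_k\chi_k(\dot\phi_v)\Gamma_{n,k}.$$
Then $\ker D=\mathcal T$, and $D$ has rank $m$ by N$_2$. By Parseval's identity, $v'\Omega v=I(v)$ on $\mathcal T$. If the columns of $\mathsf K$ form a basis of $\mathcal T$, it follows that $V=\mathsf K(\mathsf K'\Omega\mathsf K)^{-1}\mathsf K'$. Also $\Delta_n\xrightarrow{\mathcal D}\mathcal N(0,\Omega)$.

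Let $v(\vartheta)$ be the orthogonal projection of $\vartheta-\vartheta^*$ on $\mathcal T$. By the inverse function theorem, $\vartheta\mapsto(a,v(\vartheta))$ is a local diffeomorphism onto a neighborhood of $0$ in $\mathbb R^m\times\mathcal T$. Use the coordinates
$$h_1=H_n'a,\qquad h_2=\sqrt n\,v(\vartheta).$$
Since (15) is exactly linear in $a$, no Taylor expansion is needed in the fast directions.

The coordinates of $\hat\vartheta_n$ are $O_P(1)$. Conversely, any $h=O_P(1)$ corresponds, with probability tending to one, to a point $\vartheta\in\mathcal V_n$. For this point,
$$a=O_P(1/n),\qquad\sqrt n(\vartheta-\vartheta^*)=h_2+o_P(1),\qquad N_n=O_P(1).$$
Moreover $\sqrt n\chi_k-\chi_k(\dot\phi_{h_2})$ is $o_P(1)$ for each $k$, and it is bounded by $O_P(1)c_k$ uniformly in $k$. At $\omega=\hat\omega_n$, (27) thus becomes
$$h_1'U_n-\tfrac12h_1'F_nh_1+h_2'\Delta_n-\tfrac12h_2'\Omega h_2+o_P(1).$$
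The quadratic part is maximized over $\mathbb R^m\times\mathcal T$ at $(F_n^{-1}U_n,V\Delta_n)=O_P(1)$. Comparing $\hat\vartheta_n$ with this point gives
$$H_n'a(\hat\vartheta_n)=F_n^{-1}U_n+o_P(1),\qquad\sqrt n(\hat\vartheta_n-\vartheta^*)=V\Delta_n+o_P(1). \tag{29}$$
Since $V\Omega V=V$, the first assertion of the theorem follows.

**Step 5: the variance estimator.** Let $\mathcal S_n$ be the Schur complement of the intercept entry of $\hat\Sigma_n$, so that $\hat V_n=\mathcal S_n^{-1}$. Take now $\delta=v'\partial\phi_{\hat\vartheta_n}$, and put $\pi_t=\lambda_t/\hat f^t_{\hat\theta_n}$. Then
$$n\,v'\mathcal S_nv=\sum\pi_tu_t^2-\Big(\sum\frac{\pi_tu_t}{\sqrt{\lambda_t}}\Big)^2\Big/\sum\frac{\pi_t}{\lambda_t}.$$
By Step 2, $\pi_t=1+o_P(1)+O(1/\lambda_t)$ uniformly in $t$, and all $\pi_t$ lie in $[c,C]$ with probability tending to one. By Lemma 6.4, the first sum is $\mathcal I_n+o_P(N_n^2)$. The second term is $O_P(\kappa_n^2N_n^2/J_n)=o_P(N_n^2)$.

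The derivative of $(a,\chi)$ is uniformly injective near $\vartheta^*$, so $N_n^2\le O_P(1)\mathcal I_n$ for these $\delta$ as well. Hence, uniformly in $v$,
$$v'\mathcal S_nv=(1+o_P(1))\,v'(\hat D'E_n\hat D+\hat\Omega)v,\qquad E_n=H_nF_nH_n'/n.$$
Here $\hat D$ and $\hat\Omega$ are the analogues of $D$ and $\Omega$ at $\hat\vartheta_n$. In probability, $\hat D\to D$, $\hat\Omega\to\Omega$ and $E_n^{-1}\to0$. The matrix $\Omega_1=\Omega+D'D$ is positive definite, and Woodbury's identity gives
$$\hat V_n\xrightarrow{\mathbb P}\Omega_1^{-1}-\Omega_1^{-1}D'(D\Omega_1^{-1}D')^{-1}D\Omega_1^{-1}=\mathsf K(\mathsf K'\Omega_1\mathsf K)^{-1}\mathsf K'=V.$$
∎

### Proof of Theorem 4.2

The rate for $\hat\omega_n$ follows from (28) and Lemma 6.3(d). Since $H_na(\vartheta)=n(\phi_\vartheta(1)-1)$, the remaining assertions follow from (18) and (29). ∎

### Proof of Theorem 4.3

(i) Let $a^{(1)}(z)/\Pi_1(z)$ be the part of $a(z)/\Pi(z)$ in the first block, at $\hat\vartheta_n$. By (29), $a^{(1)\prime}(RA)^n=O_P(1)$. The vector $(z_0,z_0^2,\dots,z_0^{\deg\Pi_1})'$ is an eigenvector of $A$ with eigenvalue $1/z_0$. Multiplying by it gives $(R/z_0)^na^{(1)}(z_0)=O_P(1)$. By (13), $a^{(1)}(z_0)$ is a fixed nonzero multiple of $\delta(z_0)=\phi_{\hat\vartheta_n}(z_0)-1$.

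(ii) The last term of (27) is $o_P(N_n)$ uniformly in $\omega$. By (29), the likelihood ratio statistic is therefore
$$U_n'F_n^{-1}U_n+\Delta_n'V\Delta_n+o_P(1).$$
The second term converges to $\chi^2_{d-1-m}$.

Since $\lambda_t\to\infty$, we have $\mathbb E(e^{is\xi_t}|\mathcal F_{t-1})\to e^{-s^2/2}$ in $L^1$. For fixed $l$, both $\mathbf w$ and $\Delta_n$ are $\mathcal F_{n-l}$-measurable up to $o_P(1)$. Successive conditioning shows that $\xi_n,\dots,\xi_{n-l+1}$ converge to independent standard normal variables, asymptotically independent of $(\mathbf w,\Delta_n)$.

Only the first block is present. By (21), $U_n=\sum_{j\ge0}(RA)^{-j}\mathbf w\,\xi_{n-j}+o_P(1)$, and the tail of this series is uniformly small in probability. Given $\mathbf w$, its Gaussian limit has covariance $\lim F_n$. Hence
$$F_n^{-1/2}U_n\xrightarrow{\mathcal D}\mathcal N(0,\mathrm{Id}_m), \tag{30}$$
jointly with $\Delta_n$ and independently of its limit. This proves (ii).

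(iii) For $m=1$ we have $a_1=\rho\,\delta(1/\rho)/\mu$ and $S_{t-1}=\rho^{t-1}T_{t-1}\sim\mu\lambda_t/\rho$. Also $\sum Y_t\sim\sum\lambda_t$. The statistic thus equals $(1+o_P(1))F_n^{1/2}H_na(\hat\vartheta_n)$, and (29) and (30) apply.

(iv) By (8), the log-likelihood ratio of $(\omega,\vartheta^*)$ to $\theta^*$ is $wM_n-\sum Y_t\psi(w/\lambda_t)$. By (20), it converges $P_0$-a.s. to a finite limit. So the likelihood ratio has a positive limit, and $P_0$ is absolutely continuous with respect to the zero-past law under $(\omega,\vartheta^*)$. Since (20) holds for every positive intercept, the argument is symmetric. Lemma 6.1 extends the equivalence to any past satisfying M. ∎

### Proof of Corollary 4.1

The coefficients in (5) and their derivatives decay geometrically, uniformly on $\mathcal V$, and $\phi_1^*=\beta_1^*>0$. This gives L$_i$ and M, as well as N$_1$ when $\phi^*(1)\ge1$.

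If $\phi_\vartheta=\phi^*$, coprimality shows that $1-\alpha^*$ divides $1-\alpha$. Comparing degrees and constant terms gives $\alpha=\alpha^*$, and then $\beta=\beta^*$. This is Id.

Let $\dot\alpha,\dot\beta$ be the derivatives of the polynomials in a direction $v$. If $\dot\phi_v=0$, then $\dot\beta(1-\alpha^*)=-\beta^*\dot\alpha$, so $1-\alpha^*$ divides $\dot\alpha$. Since $\dot\alpha(0)=0$ and $\deg\dot\alpha\le p$, we get $\dot\alpha=0$, and then $v=0$. This is Var.

If $\alpha^*(1)+\beta^*(1)<1$, then $\phi^*(1)<1$ and Proposition 2.1 gives S. Otherwise, $1-\alpha^*$ has no zero in the closed unit disc, so $\Pi$ divides $1-\alpha^*-\beta^*$ and $m\le\max(p,q)$. Differentiating $1-\phi_\vartheta=(1-\alpha-\beta)/(1-\alpha)$ shows that $v\in\mathcal T$ if and only if $\Pi$ divides $\dot\alpha+\dot\beta$. This last polynomial ranges over all real polynomials of degree at most $\max(p,q)$ that vanish at $0$. Since $\Pi(0)\ne0$, it takes every value modulo $\Pi$. Hence N$_2$ holds. ∎
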